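\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CV}{\mathsf{CV}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Complexity of Tuning $\ell_1$ Regularization for Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LASSO is solvable in polynomial time for any one value of its regularization parameter $\lambda$. Its use, however, involves all values at once: features are ranked by the $\lambda$ at which they enter the model, and $\lambda$ is chosen by cross-validation. Mairal and Yu \cite{MY2012} showed that the regularization path of an ill-conditioned design can have exponentially many segments. This leaves open whether these two tasks are hard, and whether good conditioning keeps the path short. We settle both questions. Using the standard view of a LASSO feature as a threshold test on the gradient, which also appears in Axiotis and Yasuda \cite{AY2023}, we show that the path of a nearly orthonormal design can evaluate a ReLU circuit exactly. As a result, deciding whether a given feature ever enters the model is NP-complete. We also show that for $p$ features with Gram matrix within $\delta$ of the identity, the worst-case number of segments is $\Theta(p)\cdot 2^{\Theta(\delta^2p)}$.

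As an application, we show that tuning the LASSO by $K$-fold or leave-one-out cross-validation is strongly NP-hard. It is hard even to tell whether some $\lambda$ predicts almost perfectly or no $\lambda$ does noticeably better than predicting zero.
\end{abstract}

\section{Introduction}

A standard way to select features for a linear model is to penalize the $\ell_1$ norm of its coefficients. Given a design $X\in\R^{n\times p}$, a response $y\in\R^n$, and $\lambda>0$, the LASSO \cite{Tib1996} returns
\begin{equation}\label{eq:lasso}
 \beta^\lambda := \arg\min_{\beta\in\R^p}\ l(\beta)+\lambda\norm{\beta}_1,\qquad l(\beta):=\tfrac12\norm{X\beta-y}_2^2 .
\end{equation}
Throughout, $X$ has full column rank, so $\beta^\lambda$ is unique, and inputs to algorithms are rational. The \emph{regularization path} $\lambda\mapsto\beta^\lambda$ is continuous and piecewise affine. We call its maximal affine pieces \emph{segments}.

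The right value of $\lambda$ is rarely known in advance, so the quantities of interest usually depend on the whole path. One such quantity is the \emph{entry time} of feature $j$,
\begin{equation}\label{eq:entry}
 \tau_j := \sup\{\lambda>0:\beta^\lambda_j\neq0\},
\end{equation}
with $\tau_j=0$ if the feature never enters. Entry times measure the importance of features, and the original knockoff statistic is built from them \cite{BC2015}. Another is the minimum of the \emph{cross-validation error}. Here the rows are split into folds $I_1,\dots,I_K$ of equal size, $\beta^{\lambda,k}$ solves \eqref{eq:lasso} on the rows outside $I_k$, and one seeks the $\lambda$ that minimizes
\begin{equation}\label{eq:cv}
 \CV(\lambda):=\frac{1}{\norm y_2^2}\sum_{k=1}^K\norm{X_{I_k}\beta^{\lambda,k}-y_{I_k}}_2^2 .
\end{equation}
The case $K=n$ is leave-one-out cross-validation. With our normalization, predicting zero has error $1$.

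\subsection{Related work: prior bounds for the regularization path}

Both quantities can be computed by following the path one segment at a time \cite{OPT2000,EHJT2004}. Mairal and Yu \cite{MY2012} proved that the worst-case number of segments is exactly $(3^p+1)/2$. G\"artner, Jaggi, and Maria \cite{GJM2012} had given an exponential lower bound for support vector machines. These results rule out one method, but an entry time or a best $\lambda$ is a single number, which might be found without listing the segments.

Indeed, some entry times are easy. The largest is $\norm{\nabla l(0)}_\infty$. More generally, consider the Sequential LASSO \cite{LC2014}, which lifts the penalty from each feature once it is selected. Axiotis and Yasuda \cite{AY2023}, extending \cite{YBCFFM2023}, showed by Fenchel duality that for strictly convex losses the next feature to enter always has the largest gradient. For tuning, the number of problem instances needed to learn a good $\lambda$ has been bounded \cite{BKST2022}. To our knowledge, however, neither a polynomial time algorithm nor a hardness result was known for \eqref{eq:entry} or \eqref{eq:cv}.

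\begin{Question}\label{q:hard}
Can LASSO entry times, or a $\lambda$ with nearly optimal cross-validation error, be computed in polynomial time?
\end{Question}

The example of \cite{MY2012} has columns of rapidly decreasing length, so it is very badly conditioned. In the other direction, coefficients move monotonically along the path under a positive cone condition \cite{EHJT2004}, sufficiently sparse signals are found in few steps under incoherence \cite{DT2008}, and the number of segments is polynomial after a random perturbation of the design \cite{LS2018}. None of these gives a worst-case bound in terms of the condition number, which is the usual parameter in sparse convex optimization.

\begin{Question}\label{q:cond}
How many segments can the path of a well-conditioned design have?
\end{Question}

\subsection{Our results}

Call $X$ \emph{$\delta$-orthonormal} if $\norm{X^\top X-I}_2\le\delta$, where $0<\delta\le1/2$. Our first result answers Question \ref{q:hard} for entry times, and locates the transition from easy to hard at $\delta\approx p^{-1/2}$.

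\begin{Theorem}[Entry times]\label{thm:entry}
Given $X$, $y$, and $j$, deciding whether $\tau_j>0$ is NP-complete. Furthermore, with $L$ denoting the input length, the following hold:
\begin{itemize}
\item For each fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\tau_j\ge2$ from $\tau_j=0$ on $p^{-1/2+\gamma}$-orthonormal designs.
\item On $\delta$-orthonormal designs, all entry times can be computed in time $2^{O(\delta^2p)}\poly(L)$. This is polynomial for $\delta=O(\sqrt{\log(p)/p})$.
\item Under the Exponential Time Hypothesis (ETH), there is an absolute constant $c>0$ such that, for every fixed $\delta$, no algorithm decides $\tau_j>0$ on $\delta$-orthonormal designs in time $2^{c\delta^2p}\poly(L)$.
\end{itemize}
\end{Theorem}
\begin{proof}
See Section \ref{sec:formula}.
\end{proof}

In particular, entry times cannot be approximated within any factor unless $\mathrm P=\mathrm{NP}$. Our second result answers Question \ref{q:cond}.

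\begin{Theorem}[Number of segments]\label{thm:segments}
Let $P(p,\delta)$ be the largest number of segments in the path of a $\delta$-orthonormal design with $p$ features. For all $p\ge1$ and $0<\delta\le1/2$,
\[
 \frac p{10}\cdot2^{\delta^2p/200}\le P(p,\delta)\le(p+1)\cdot e^{151\delta^2p}.
\]
\end{Theorem}
\begin{proof}
The lower bound is proved in Section \ref{sec:formula} and the upper bound in Appendix \ref{sec:upper}.
\end{proof}

Thus exponentially long paths occur at every fixed condition number greater than $1$, while for small $\delta$ the general bound $(3^p+1)/2$ is exponentially loose. We have not optimized the constants.

\subsubsection{Techniques}

We use a standard optimality condition, which is also behind the main theorem of \cite{AY2023}. The dual variable of the LASSO is the negative gradient of the loss, and it is confined to the box $[-\lambda,\lambda]^p$. A feature enters when the solution computed without it would violate its side of the box. Each feature therefore performs a threshold test on a linear function of the other coefficients. Axiotis and Yasuda chain these tests over many LASSO problems, lifting the penalty from the features already selected, and obtain Orthogonal Matching Pursuit. We chain them inside a single problem and obtain a general computation. There are two obstacles.

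First, we may not lift the penalty from any feature. Instead we add \emph{ballast} features, which are active on the relevant range of $\lambda$ and so pin certain residuals to $\lambda$. These residuals shift the dual variable of each gate feature by exactly $\lambda$. The test against $\lambda$ then becomes a test against $0$, which is a ReLU. Spreading the shift over many ballast features keeps the design nearly orthonormal: $g$ gates need $O(g/\delta^2)$ of them. This accounts for the exponent $\delta^2p$.

Second, the Gram matrix is symmetric, so a gate pushes back on the features that it reads. We remove this feedback by storing the positive and negative parts of each pre-activation $z$ and charging $\frac12(x^+-x^--z)^2+x^+x^-$. This gadget, with geometrically decaying scales, is a version of the one used by Fearnley, Goldberg, Hollender, and Savani \cite{FGHS2024} for nonconvex quadratic programs. What matters here is that its Hessian can be made close to the identity. Finally, iterating a tent map, as in \cite{Tel2016}, makes the single number $\lambda$ run through all truth assignments of a formula.

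\subsubsection{Connections to screening rules}

The dual box is also the basis of safe screening \cite{GVR2010} and of the strong rules \cite{TBFHSTT2012}. The strong rules rest on the heuristic that each coordinate of the gradient changes with slope at most $1$ in $\lambda$. Our upper bound comes from counting the coordinates on which a bound of this kind fails. Between any two values of $\lambda$ there are at most $4\delta^2p$ of them, so the supports along the path are nearly nested (Lemma \ref{lem:nested}). Applying the same argument a second time, to the change in slope, gives the correct exponent.

\subsubsection{Applications to cross-validation}

The instances in Theorem \ref{thm:entry} involve exponentially small numbers, although these have polynomial bit length. If we give up good conditioning, a variant of the simulation works with small integer data and has an output of constant size. This answers the rest of Question \ref{q:hard}.

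\begin{Theorem}[Cross-validation]\label{thm:cv}
Fix $c>0$, and either fix $K\ge2$ or let $K=n$. Given $X$, $y$, and the folds, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item $\CV(\lambda)\le p^{-c}$ for some $\lambda>0$.
\item $\CV(\lambda)\ge1-p^{-c}$ for every $\lambda>0$.
\end{itemize}
This holds even if all entries of $X$ and $y$ are integers of magnitude $\poly(p)$ and every training matrix has full column rank.
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:cv}.
\end{proof}

Ill-conditioning is needed for such a gap. If all training Gram matrices have eigenvalues at least $\mu$, then by Lemma \ref{lem:path} the function $\sqrt{\CV}$ is Lipschitz with constant $\sqrt{Kp}\,\norm X_2/(\mu\norm y_2)$. It is also constant for $\lambda\ge\norm X_2\norm y_2$. So a grid of $O(\sqrt{Kp}\,\norm X_2^2/(\mu\eps))$ points minimizes it up to an additive $\eps$.

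\subsection{Related work: hardness of parametric and sparse optimization}

Disser and Skutella \cite{DS2019} showed that it is NP-hard to decide whether a variable ever enters the basis in the simplex method, and Disser and Mosis \cite{DM2026} recently related the simplex method to active set methods for least squares. These results concern the trajectory of an algorithm, whereas \eqref{eq:entry} and \eqref{eq:cv} are defined by the optimal solutions alone. The closest hardness result that we know of is due to Sugishita and Carvalho \cite{SC2025}, who showed that bilevel linear programming is NP-complete with a single upper-level variable. There, the reduction may choose the constraints of the inner problem and how the parameter appears in it. The LASSO has no constraints, and its parameter multiplies one fixed norm.

Lower bounds for sparse regression, such as \cite{Nat1995} and the recent condition number barrier of \cite{LMW2026}, concern the nonconvex $\ell_0$ problem. They do not apply to a search among the solutions of its convex relaxation.

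\subsection{Open directions}

Our hardness results apply to the Group LASSO, which contains the LASSO as a special case, but our upper bound does not. Can the number of support changes on a Group LASSO path be bounded in a similar way? A second question is whether deciding $\tau_j>0$ stays hard when the design is well-conditioned and also has small integer entries. Our two simulations each achieve one of these properties. Finally, it would be interesting to find the best constant in the exponent of Theorem \ref{thm:segments}.

\section{Preliminaries}

We write $z_+=\max(z,0)$ and $G=X^\top X$.

\subsection{Fenchel duality}

The solution of the Fenchel dual of \eqref{eq:lasso} is $u^\lambda=-\nabla l(\beta^\lambda)$. We use the correspondence between primal and dual solutions in the following standard form, which is the condition $-\nabla l(\beta)\in\lambda\,\partial\norm\beta_1$ written out (see \cite{OPT2000,MY2012}, and \cite{AY2023} for the dual view).

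\begin{Theorem}[Dual certificate]\label{thm:dual}
Let $l$ be a strictly convex quadratic. A vector $\beta$ minimizes $l(\beta)+\lambda\norm\beta_1$ if and only if $u=-\nabla l(\beta)$ satisfies $\norm u_\infty\le\lambda$ and $u_j=\lambda\sign(\beta_j)$ whenever $\beta_j\ne0$.
\end{Theorem}

The next lemma is also standard. We include a proof because we make no general position assumption.

\begin{Lemma}[Structure of the path]\label{lem:path}
Let $s\in\{0,\pm1\}^p$ have support $S$. The set $J_s=\{\lambda>0:\sign(\beta^\lambda)=s\}$ is an interval, possibly empty or a point, and it is computable in polynomial time. On this interval,
\[
 \beta_S^\lambda=G_{SS}^{-1}\big((X^\top y)_S-\lambda s_S\big).
\]
The whole path is computable in time $\poly(L)$ times the number of nonempty $J_s$.
\end{Lemma}
\begin{proof}
The formula restates $u_S=\lambda s_S$. After substituting it, the sign conditions and the remaining conditions of Theorem \ref{thm:dual} are linear inequalities in $\lambda$. Their coefficients have polynomial bit length, so distinct endpoints of the intervals differ by more than some computable $\omega=2^{-\poly(L)}$. To list the intervals of positive length, start from the endpoint $\lambda=\norm{X^\top y}_\infty$. Solve \eqref{eq:lasso} exactly at $\lambda-\omega$, which is a convex quadratic program and takes polynomial time \cite{KTK1980}. Compute $J_s$ for the resulting sign vector, move to its left endpoint, and repeat until $\lambda=0$.
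\end{proof}

\subsection{ReLU circuits}

Our circuits read $\lambda$ through $m\ge4$ \emph{source} features. For $a\in\R^m$, let
\[
 F_\lambda(a):=\frac12\sum_{r=1}^m(a_r-r)^2+\lambda\norm a_1 .
\]
Its minimizer $a(\lambda)$ has coordinates $a_r(\lambda)=(r-\lambda)_+$. For $2\le r\le m-1$, define the linear form $h_r(a):=a_{r-1}-2a_r+a_{r+1}$. Then
\begin{equation}\label{eq:hat}
 h_r(a(\lambda))=(1-\abs{\lambda-r})_+ .
\end{equation}

\begin{Definition}[Circuit]
A \emph{circuit} with $m$ sources and $g$ gates is a list of linear forms $z_1(a,v),\dots,z_g(a,v)$, where $z_i$ is an integer combination of $h_2(a),\dots,h_{m-1}(a)$ and $v_1,\dots,v_{i-1}$. It has \emph{weight} $W$, for an integer $W\ge2$, if the coefficient vector of each $z_i$ in the variables $(a,v)$ has $\ell_1$ norm at most $W$. Its values at $\lambda$ are defined recursively by
\[
 z_i(\lambda):=z_i(a(\lambda),v(\lambda)),\qquad v_i(\lambda):=z_i(\lambda)_+ .
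\]
\end{Definition}

By induction on $i$, we have $\abs{z_i(\lambda)}\le mW^i$ for all $\lambda>0$, and $z_i(\lambda)=0$ for $\lambda\notin(1,m)$.

\section{Simulation of ReLU Circuits by the LASSO}

\subsection{Cancelling the penalty}

We first show that the $\ell_1$ penalty on a block of features can be traded for a nonnegativity constraint. Let $q(a,x)$ be a quadratic form such that $\frac12\norm a_2^2+q(a,x)$ is positive definite. Consider the partially penalized problem
\begin{equation}\label{eq:aux}
 \min_{a\in\R^m,\ x\ge0}\ F_\lambda(a)+q(a,x).
\end{equation}
For $N\ge1$ and $\Lambda\ge m$, we add ballast features $t\in\R^N$ and define the strictly convex quadratic
\begin{equation}\label{eq:loss}
 l(a,x,t):=\frac12\sum_{r=1}^m(a_r-r)^2+q(a,x)+\frac12\sum_{b=1}^N\Big(t_b+\frac{\one^\top x}{N}-\Lambda\Big)^2 .
\end{equation}

\begin{Lemma}[Ballast]\label{lem:ballast}
Suppose that the minimizer $(a,x)$ of \eqref{eq:aux} satisfies the following:
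\begin{itemize}
\item If $\lambda\in(1,m)$, then $\norm{\nabla_xq(a,x)}_\infty\le1$ and $\one^\top x\le\Lambda-m$.
\item If $\lambda\notin(1,m)$, then $x=0$ and $\nabla_xq(a,x)=0$.
\end{itemize}
Then for every $\lambda>0$, the minimizer of $l+\lambda\norm{\cdot}_1$ is $(a,x,t)$, where $t_b=(\Lambda-\lambda)_+-\one^\top x/N$.
\end{Lemma}
\begin{proof}
We check Theorem \ref{thm:dual} for $u=-\nabla l(a,x,t)$. The last sum in \eqref{eq:loss} does not involve $a$, so the conditions on $a$ follow from optimality in \eqref{eq:aux}. Each bracket in that sum equals $-\min(\lambda,\Lambda)$, so
\[
 u_{t_b}=\min(\lambda,\Lambda),\qquad u_{x_j}=\min(\lambda,\Lambda)-\partial_{x_j}q(a,x).
\]
The hypotheses give $t_b\ge0$, and $t_b>0$ implies $\lambda<\Lambda$. Thus the conditions on $t$ hold. Optimality in \eqref{eq:aux} gives $\partial_{x_j}q\ge0$, with equality if $x_j>0$. So for $\lambda\in(1,m)$ we have $u_{x_j}\in[\lambda-1,\lambda]\subseteq[0,\lambda]$, and $u_{x_j}=\lambda$ if $x_j>0$. For all other $\lambda$, we have $x_j=0$ and $u_{x_j}\in[0,\lambda]$.
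\end{proof}

\subsection{Features as gates}

\begin{Theorem}[Exact simulation]\label{thm:exact}
Consider a circuit with $m$ sources, $g$ gates, and weight $W$. Let $0<\delta\le1/2$, let $N\ge32g/\delta^2$ be an integer, and let $\eta=1/\lceil8gmW/\delta\rceil$. There is a rational instance $(X,y)$ with $m+2g+N$ features $(a,x^+,x^-,t)$ such that $X$ is $\delta$-orthonormal and, for every $\lambda>0$, the LASSO solution has
\begin{equation}\label{eq:exact}
 a=a(\lambda),\qquad x_i^+=\eta^iv_i(\lambda),\qquad x_i^-=\eta^i(-z_i(\lambda))_+ .
\end{equation}
Given $\eta$, the instance can be constructed in time $\poly(m,g,N,\log W)$.
\end{Theorem}
\begin{proof}
Write $x=(x^+,x^-)\in\R^{2g}$. Let $\hat z_i(a,x)$ be the form $\eta^iz_i(a,v)$ after the substitution $v_j=\eta^{-j}x_j^+$. Only indices $j<i$ occur, so the coefficients of $\hat z_i$ have $\ell_1$ norm at most $\eta W\le1$. Define
\[
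 q(a,x):=\sum_{i=1}^g\Big[\frac12\big(x_i^+-x_i^--\hat z_i\big)^2+x_i^+x_i^-\Big],
\]
and let $l$ be given by \eqref{eq:loss} with $\Lambda=m+1$.

We first bound the Hessian $G$ of $l$. On expanding $q$, the products $x_i^+x_i^-$ cancel, and
\[
 \big|2q-\norm x_2^2\big|=\Big|\sum_{i=1}^g\big(\hat z_i^2-2(x_i^+-x_i^-)\hat z_i\big)\Big|
 \le g\big(\eta^2W^2+2\sqrt2\,\eta W\big)\norm{(a,x)}_2^2\le\frac\delta2\norm{(a,x)}_2^2 .
\]
In particular, $\frac12\norm a_2^2+q$ is positive definite. Next, let $\rho=\sqrt{2g/N}\le\delta/4$. By Cauchy--Schwarz,
\[
 \Big|\sum_{b=1}^N\Big(t_b+\frac{\one^\top x}N\Big)^2-\norm t_2^2\Big|\le2\rho\norm x_2\norm t_2+\rho^2\norm x_2^2\le\frac\delta2\norm{(x,t)}_2^2 .
\]
Adding the two bounds gives $\norm{G-I}_2\le\delta$.

We now solve \eqref{eq:aux}. We have $q\ge0$ whenever $x\ge0$. At the point \eqref{eq:exact}, we have $\hat z_i=\eta^iz_i(\lambda)=x_i^+-x_i^-$ and $x_i^+x_i^-=0$, so $q=0$. Since $a(\lambda)$ minimizes $F_\lambda$, this point is the minimizer. All the squares in $q$ vanish there, so $\partial q/\partial x_i^\pm=x_i^\mp$. Also,
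\[
 \one^\top x=\sum_{i=1}^g\eta^i\abs{z_i(\lambda)}\le gm\eta W\le1,
\]
and $x=0$ for $\lambda\notin(1,m)$. Thus Lemma \ref{lem:ballast} applies and gives \eqref{eq:exact}.

It remains to write $l$ as a least squares loss. Gaussian elimination expresses $\beta^\top G\beta$ as a sum of squares of rational linear forms with positive rational weights. A weight $c/c'=cc'/c'^2$ is a sum of polynomially many rational squares, because each power of two in the binary expansion of $cc'$ is a square or twice a square. This gives a rational $X$ with $X^\top X=G$. With $y=-XG^{-1}\nabla l(0)$, the functions $l$ and $\frac12\norm{X\beta-y}_2^2$ differ by a constant.
\end{proof}

\subsection{Encoding a formula}\label{sec:formula}

Let $\varphi$ be a 3-CNF formula on $d$ variables. Define the linear forms $H:=\sum_{r=2}^{m-1}h_r$ and $\theta_0:=\sum_{r\text{ odd}}h_r$. For $i=1,\dots,d$, we create the three \emph{decoding gates}
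\[
 P_i=(2\theta_{i-1}-H)_+,\qquad Q_i=(H-2\theta_{i-1})_+,\qquad\theta_i=(3\theta_{i-1}-3P_i)_+ .
\]
The gate $P_i$ represents the $i$-th variable and $Q_i$ represents its negation. For each clause $C$, let $\Sigma_C$ be the sum of the gates that represent its literals. We create one gate per clause, followed by an output gate:
\[
 V_C=(H-3\Sigma_C)_+,\qquad v_g=\Big(H-\sum_CV_C\Big)_+ .
\]
The number of gates $g$ is linear in the number of variables and clauses, and the weight is $O(m+g)$.

\begin{Lemma}[Decoding]\label{lem:decode}
For this circuit, the following hold:
\begin{enumerate}
\item For every $\lambda>0$, all gate values lie in $[0,2]$, and $P_iQ_i=0$ for all $i$.
\item For every truth assignment and every integer $2\le r\le m-2$, there is a $\lambda\in(r,r+1)$ at which $H=1$ and the gate of each true literal is at least $1/3$.
\item If $\varphi$ is satisfiable, then $v_g(\lambda)=1$ for some $\lambda\in(2,3)$. Otherwise, $v_g(\lambda)=0$ for all $\lambda>0$.
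\end{enumerate}
\end{Lemma}
\begin{proof}
By \eqref{eq:hat}, $0\le\theta_0\le H\le1$. For $i\ge1$, we have $\theta_i=(3\min(\theta_{i-1},H-\theta_{i-1}))_+\in[0,3H/2]$. Hence $P_i\le2H$, and $Q_i$, $V_C$, and $v_g$ are at most $H$. The pre-activations of $P_i$ and $Q_i$ are negatives of each other. This proves the first item.

For the second item, put $\vartheta_d=1/2$ and work backwards. Set $\vartheta_{i-1}=1-\vartheta_i/3$ if the $i$-th variable is true, and $\vartheta_{i-1}=\vartheta_i/3$ if it is false. These numbers lie in $(0,1)$. On $(r,r+1)$ we have $H=1$, and $\theta_0$ takes every value in $(0,1)$. Choose $\lambda$ with $\theta_0=\vartheta_0$. Then $\theta_i=\vartheta_i$ for all $i$. A true variable has $\theta_{i-1}\ge2/3$, so $P_i\ge1/3$. A false variable has $\theta_{i-1}\le1/3$, so $Q_i\ge1/3$.

For the third item, apply the second to a satisfying assignment with $r=2$. Then every $V_C$ vanishes and $v_g=1$. If instead $\varphi$ is unsatisfiable, fix $\lambda$ and declare the $i$-th variable true when $P_i>0$. The gate of every false literal is then zero. Some clause $C$ has only false literals, so $V_C=H$ and $v_g=0$.
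\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entry}]
By Lemma \ref{lem:path}, a sign vector $s$ with $s_j\ne0$ and $J_s\ne\varnothing$ certifies $\tau_j>0$, so the problem is in NP. The second bullet follows from Lemmas \ref{lem:path} and \ref{lem:count}.

For hardness, apply Theorem \ref{thm:exact} to the circuit of $\varphi$ with $m=4$ and $N=\lceil32g/\delta^2\rceil$, and let $j$ be the feature $x_g^+$. By Lemma \ref{lem:decode}, $\tau_j\ge2$ if $\varphi$ is satisfiable and $\tau_j=0$ otherwise. The number of features is
\[
 p=4+2g+N\le34g/\delta^2 .
\]
For the first bullet, take $\delta=1/k$ with $k=\lceil(34g)^{1/(4\gamma)}\rceil$. The reduction runs in polynomial time, and $p^{1/2-\gamma}\le\sqrt{34g}\,k^{1-2\gamma}\le k$, so $\delta\le p^{-1/2+\gamma}$.

For the third bullet, ETH and the sparsification lemma \cite{IPZ2001} give a constant $c_0>0$ such that 3-SAT cannot be solved in time $O(2^{c_0\ell})$, where $\ell$ is the number of variables plus clauses. Since $\delta^2p\le34g\le136\ell$, any $c<c_0/136$ works.
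\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:segments}]
Let $d=\lfloor\delta^2p/200\rfloor$. If $d=0$, then $X=I$ and $y=(1,\dots,p)$ give $p+1$ segments, which is enough. Otherwise $p\ge800$. Use only the $g=3d$ decoding gates, with $m=\lfloor p/4\rfloor$ and $N=p-m-2g$. Then $N\ge p/2\ge32g/\delta^2$, so Theorem \ref{thm:exact} applies.

Lemma \ref{lem:decode} gives $(m-3)2^d$ values of $\lambda$, one for each $r$ and each assignment. We claim that no two lie in the same segment. Values with different $r$ are separated by a kink of a source feature. For values with different assignments, there is an $i$ with $P_i>0$ at one value and $Q_i>0$ at the other. If the path were affine between them, both gates would be positive at the midpoint, contradicting $P_iQ_i=0$. Finally, $(m-3)2^d\ge(p/5)\cdot2^{\delta^2p/200-1}$.
\end{proof}

\appendix

\section{Guarantees for Nearly Orthonormal Designs}\label{sec:upper}

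Let $G=I+\Delta$ with $\norm\Delta_2\le\delta\le1/2$, and write $D:=\delta^2p$. We track the sum of the primal and dual solutions,
\[
 \xi^\lambda:=\beta^\lambda+u^\lambda=X^\top y-\Delta\beta^\lambda .
\]
By Theorem \ref{thm:dual}, the signed support of $\beta^\lambda$ is
\[
 A^\lambda:=\{(j,\sigma)\in[p]\times\{\pm1\}:\sigma\beta_j^\lambda>0\}=\{(j,\sigma):\sigma\xi_j^\lambda>\lambda\}.
\]
It contains at most one pair for each $j$. For $\lambda>\lambda'$, it follows that
\begin{equation}\label{eq:lost}
 (j,\sigma)\in A^\lambda\setminus A^{\lambda'}\quad\Longrightarrow\quad\abs{\xi_j^\lambda-\xi_j^{\lambda'}}>\lambda-\lambda' .
\end{equation}
For a sign vector $s$ with support $S$, let $f(s)$ be $G_{SS}^{-1}s_S$ padded with zeros. The map $\lambda\mapsto\xi^\lambda$ is continuous and piecewise affine, and by Lemma \ref{lem:path} its slope on $J_s$ is $\Delta f(s)$. Since $\norm{G_{SS}^{-1}}_2\le2$ and $\norm{G_{SS}^{-1}-I}_2\le2\delta$,
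\begin{equation}\label{eq:slope}
 \norm{\Delta f(s)}_2\le2\sqrt D,\qquad\norm{f(s)-s}_2\le2\sqrt D .
\end{equation}

\begin{Lemma}[Nearly nested supports]\label{lem:nested}
For all $\lambda>\lambda'>0$, we have $\abs{A^\lambda\setminus A^{\lambda'}}\le4D$.
\end{Lemma}
\begin{proof}
Integrating \eqref{eq:slope} gives $\norm{\xi^\lambda-\xi^{\lambda'}}_2^2\le4D(\lambda-\lambda')^2$. Now apply \eqref{eq:lost}.
\end{proof}

\begin{Lemma}[Counting supports]\label{lem:count}
At most $(p+1)e^{151D}$ sign vectors occur on the path.
\end{Lemma}
\begin{proof}
Fix a size $k\in\{0,\dots,p\}$ that occurs. Choose one value of $\lambda$ for each signed support of size $k$, and let $\lambda_1$ and $\lambda_2$ be the largest and smallest chosen values. Let $s_1=\sign(\beta^{\lambda_1})$.

We first show that the slope of $\xi$ is nearly constant on $[\lambda_2,\lambda_1]$. For any $\lambda$ in this range, Lemma \ref{lem:nested} gives $\abs{A^{\lambda_1}\setminus A^\lambda}\le4D$ and $\abs{A^\lambda}\le\abs{A^{\lambda_2}}+4D=k+4D$. Hence
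\[
 \abs{A^\lambda\triangle A^{\lambda_1}}=\abs{A^\lambda}-k+2\abs{A^{\lambda_1}\setminus A^\lambda}\le12D .
\]
So $s=\sign(\beta^\lambda)$ satisfies $\norm{s-s_1}_2^2\le24D$, and then $\norm{f(s)-s_1}_2\le7\sqrt D$ by \eqref{eq:slope}. Put $w=\Delta s_1$. Integrating, we obtain for $\lambda_2\le\lambda'<\lambda\le\lambda_1$ that
\begin{equation}\label{eq:second}
 \norm{\xi^\lambda-\xi^{\lambda'}-(\lambda-\lambda')w}_2\le7\delta\sqrt D\,(\lambda-\lambda').
\end{equation}

Let $B=\{j:\abs{w_j}>1/2\}$. Since $\norm w_2^2\le D$, we have $\abs B\le4D$. By \eqref{eq:lost}, a pair $(j,\sigma)\in A^\lambda\setminus A^{\lambda'}$ with $j\notin B$ makes coordinate $j$ of the vector in \eqref{eq:second} exceed $(\lambda-\lambda')/2$ in absolute value. Thus there are at most $196\delta^2D$ such pairs.

Now group the signed supports of size $k$ by their restriction to $B$. There are at most $3^{4D}$ groups. Two members of a group have the same size and agree on $B$, so their symmetric difference has size at most $R:=392\delta^2D$. The size of a group is therefore at most
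\[
 \sum_{0\le i\le R}\binom{2p}i\le\delta^{-2R}(1+\delta^2)^{2p}\le\exp\big(392D\cdot\delta^2\ln(1/\delta^2)+2D\big)\le\exp\big((392/e+2)D\big).
\]
Since $4\ln3+392/e+2<151$, summing over $k$ proves the lemma.
\end{proof}

The path is affine on each interval $J_s$, so Lemma \ref{lem:count} gives the upper bound in Theorem \ref{thm:segments}.

\section{Hardness of Cross-Validation}\label{sec:cv}

\subsection{Simulation with small integers}

We now keep the gate values unscaled, and instead give the later gates exponentially smaller weight in the loss. Layered energies of this kind are known to approximate feedforward networks \cite{XS2003}. We produce the small weights from small integers, using chains of features whose penalty is cancelled by Lemma \ref{lem:ballast}.

\begin{Lemma}[Integer simulation]\label{lem:integer}
Consider a circuit with $4$ sources, $g$ gates, and weight $W$, whose gate values always lie in $[0,2]$. In time $\poly(g,\log W)$, one can construct an integer instance $(X_0,y_0)$ with entries of magnitude $O(gW)$ and with $X_0$ of full column rank. It has features $v_1,\dots,v_g$ whose LASSO coefficients are within $2^{-g}$ of $v_1(\lambda),\dots,v_g(\lambda)$ for every $\lambda>0$.
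\end{Lemma}
\begin{proof}
Let $Z=5W^g$. Choose an integer $k=O(g\log W)$ so large that
\[
 \zeta:=2^{-k}\sqrt g\,Z\le\frac{2^{-g}}{2gW(W+1)^g}.
\]
The vector $x$ consists of $v_1,\dots,v_g$ and of variables $w_{i,j}$ for $i\in[g]$ and $1\le j\le ik$. With the abbreviations $w_{i,0}:=v_i-z_i(a,v)$ and $w_{i,ik+1}:=0$, define
\[
 q(a,x):=\frac12\sum_{i=1}^g\sum_{j=0}^{ik}(w_{i,j}-2w_{i,j+1})^2 .
\]
If $a=0$ and $q=0$, then all $w_{i,j}$ vanish, including $w_{i,0}$, and so $v=0$. Thus $\frac12\norm a_2^2+q$ is positive definite. Take $N=1$ and $\Lambda=4+8gW$ in \eqref{eq:loss}. The resulting loss is half a sum of squares of integer affine forms, and these forms define $(X_0,y_0)$.

\emph{Eliminating the chains.} Let $\eps_i=1/\sum_{j=0}^{ik}4^j$, so that $\eps_0=1$ and $\eps_{i+1}\le4^{-k}\eps_i$. Fix $s=w_{i,0}$, and minimize the $i$-th inner sum in $q$ over $w_{i,1},\dots,w_{i,ik}\ge0$. Since $\sum_j2^j(w_{i,j}-2w_{i,j+1})=s$, this sum is at least $\eps_is^2$ by Cauchy--Schwarz. If $s\ge0$, equality holds at
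\[
 w_{i,j}=2^{-j}s\,\eps_i\sum_{r=j}^{ik}4^r\in[0,2^{-j}s].
\]
If $s<0$, the first square alone is at least $s^2$, and the minimum is attained by setting the chain variables to zero. So \eqref{eq:aux} reduces to minimizing
\[
 \Phi(a,v):=F_\lambda(a)+\frac12\sum_{i=1}^g\phi_i\big(v_i-z_i(a,v)\big),\qquad
 \phi_i(s):=\begin{cases}\eps_is^2&s\ge0,\\ s^2&s<0,\end{cases}
\]
over $a\in\R^4$ and $v\ge0$. The function $\phi_i(s)-\eps_is^2$ is convex, and $\nu\mapsto\phi_i(\nu-z)$ is minimized over $\nu\ge0$ at $z_+$. Hence
\begin{equation}\label{eq:growth}
 \phi_i(\nu-z)\ge\phi_i(z_+-z)+\eps_i(\nu-z_+)^2\qquad\text{for all }\nu\ge0 .
\end{equation}

\emph{Accuracy.} Let $(a,x)$ minimize \eqref{eq:aux}. We compare it with $(a(\lambda),v(\lambda))$, where every pre-activation has magnitude at most $Z$. Since $F_\lambda$ is $1$-strongly convex,
\begin{equation}\label{eq:small}
 \norm{a-a(\lambda)}_2^2+2q(a,x)\le g\eps_1Z^2\le\zeta^2 .
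\end{equation}
We claim that $\abs{v_i-v_i(\lambda)}\le(W+1)^i\zeta$ for all $i$. Assume this for all indices below $i$. Then the entries of $a$ and $v_1,\dots,v_{i-1}$ have magnitude at most $5$. Keep these entries, and replace $v_i,\dots,v_g$ in order by the positive parts of their pre-activations. All the new pre-activations have magnitude at most $Z$, so each new $\phi_j$ with $j>i$ is at most $\eps_{i+1}Z^2$. This replacement cannot decrease $\Phi$, so \eqref{eq:growth} gives
\[
 \eps_i\big(v_i-z_i(a,v)_+\big)^2\le g\eps_{i+1}Z^2\le\eps_i\zeta^2 .
\]
Therefore $\abs{v_i-v_i(\lambda)}\le\zeta+W(W+1)^{i-1}\zeta\le(W+1)^i\zeta$. This proves the claim, and the bound is at most $2^{-g}$.

\emph{Cancelling the penalty.} It remains to check the hypotheses of Lemma \ref{lem:ballast}. The coefficients of any one variable of $x$ across the squares in $q$ have $\ell_2$ norm at most $2gW$. So \eqref{eq:small} gives $\norm{\nabla_xq}_\infty\le2gW\zeta\le1$. Also,
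\[
 \one^\top x\le\sum_{i=1}^g(v_i+\abs{w_{i,0}})\le g(6+5W)\le\Lambda-4 .
\]
If $\lambda\notin(1,4)$, then every square in $q$ vanishes at $(a(\lambda),0)$. This point is then the minimizer, and $\nabla_xq=0$ there.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:cv}]
Apply Lemma \ref{lem:integer} to the circuit of a 3-CNF formula $\varphi$ with $m=4$. The instance $(X_0,y_0)$ has $n_0=\poly(g)$ rows, which we call \emph{base rows}, and $p$ features, where $g\le p\le\poly(g)$. Formulas of bounded size can be decided directly, so we may assume $2^{1-g}\le p^{-c}/2$. Let $\mathbf e$ be the standard basis vector of the feature $v_g$. The \emph{test row} has features $M\mathbf e$ and response $M$, for an integer $M$ chosen below.

For fixed $K$, each fold consists of one copy of the base rows and one extra row. The extra row is the test row in the first fold, and a zero row in the others. For $K=n$, the data consist of two copies of the base rows and the test row. Let $R$ be the total number of copies of the base rows, and let $r$ be the number that remain when the test row is held out. Thus $(R,r)$ is $(K,K-1)$ in the first case and $(2,2)$ in the second.

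Every training set contains a copy of each base row, so every training matrix has full column rank. When the test row is held out, the fitted model is the LASSO solution of $(X_0,y_0)$ at $\lambda/r$. Its prediction on the test row is therefore within $2^{-g}M$ of $Mv_g(\lambda/r)$.

Suppose that $\varphi$ is unsatisfiable. Then $v_g$ vanishes identically by Lemma \ref{lem:decode}, so for every $\lambda>0$,
\[
 \CV(\lambda)\ge\frac{(1-2^{-g})^2M^2}{M^2+R\norm{y_0}_2^2}\ge1-2^{1-g}-\frac{R\norm{y_0}_2^2}{M^2}.
\]

Suppose that $\varphi$ is satisfiable, and choose $\lambda\le3r$ with $v_g(\lambda/r)=1$. The test row contributes a squared error of at most $4^{-g}M^2$, and the zero rows contribute nothing. A held-out base row has a copy in the training set, so its squared error is at most twice the optimal training objective. The vector $\mathbf e$ fits the test row exactly and has $\ell_1$ norm $1$. Evaluating the training objective at $\mathbf e$ bounds this squared error by
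\[
 E:=R\norm{X_0\mathbf e-y_0}_2^2+6r,
\]
which does not depend on $M$. Hence $\CV(\lambda)\le4^{-g}+Rn_0E/M^2$.

Finally, let $M$ be the least positive integer with $M^2\ge2p^c\max(Rn_0E,\,R\norm{y_0}_2^2)$. Then $M\le\poly(p)$, and the two bounds become $1-p^{-c}$ and $p^{-c}$.
\end{proof}

\end{document}
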